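\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\Hm}{\mathcal{H}}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\tr}{tr}

\title{Compact convex sets with facial gaps\\ and few extreme points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Every sequence of integers $0=d_0<d_1<\dots<d_k$ is known to be the list of face dimensions of some compact convex set. We show that gaps in this list force the set to have many extreme points: their Hausdorff dimension is at least $\sum_j (d_j-d_{j-1}-1)/j$. The bound needs no regularity, and it is attained by the sets of density matrices. For sets that are semialgebraic or have closed skeletons we also prove a converse. If such a set has the facial dimensions of the density matrices of order at least three, then either it is projectively equivalent to them, or the Hausdorff dimension of its extreme points exceeds the bound by at least one.
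\end{abstract}

\section{Introduction}

A polytope has faces of all dimensions and finitely many extreme points. A ball omits every intermediate dimension, and its whole boundary is extreme. Between the two lies the set $D_N(\F)$ of \emph{density matrices}: the positive semidefinite Hermitian $N\times N$ matrices of trace one over $\F=\R,\mathbb C,\mathbb H$, or over the octonions $\mathbb O$ if $N=3$. Put $\beta=\dim_\R\F$ and
\begin{equation}\label{eq:nj}
n_j=j+\beta j(j-1)/2 .
\end{equation}
The faces of $D_N(\F)$ have dimensions $n_j-1$ for $1\le j\le N$, and its extreme points form a projective space of dimension $\beta(N-1)$. Could a set with the same gaps have fewer extreme points? Could a different set have as few?

All faces in this paper are nonempty. For a point $x$ of a compact convex set $K\subset\R^n$, we write $F(x)$ for the face that contains $x$ in its relative interior. The \emph{pattern} of $K$ is the increasing sequence $d=(d_1,\dots,d_k)$ of the positive dimensions of its faces, so that $d_k=\dim K$. The set $K$ is \emph{stable} if each skeleton $\{x:\dim F(x)\le i\}$ is closed (see \cite{Papadopoulou}). For density matrices this is the lower semicontinuity of rank. Two sets are \emph{projectively equivalent} if the cones over them are linearly isomorphic. The Hausdorff measure of dimension $s$ is denoted by $\Hm^s$.

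Roshchina, Sang and Yost \cite{RSY} showed that every pattern occurs, and proposed studying the Hausdorff dimension of the union of the faces of a given dimension. Roshchina and Tun\c{c}el realised every pattern by a spectrahedron, and asked for the best bounds on these Hausdorff dimensions in terms of the pattern \cite[Section~4.3]{RT}. More recently, Ma and Sun \cite{MaSun} determined which pairs of patterns a body and its polar can have. Our concern is the lower bound for the extreme points. The boundary of a face of dimension $d_1$ gives the obvious bound $d_1-1$. We show that every later gap contributes too, and that the dimension is at least
\begin{equation}\label{eq:gamma}
\gamma(d)=\sum_{j=1}^k\frac{d_j-d_{j-1}-1}{j},\qquad d_0=0 .
\end{equation}
For $D_N(\F)$ each summand equals $\beta$, so the answer to our first question is no. For $N\ge3$ the answer to the second is also no, up to projective equivalence, among stable sets and among semialgebraic sets. The latter class contains all compact spectrahedra and their projections.

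Well known characterisations of density matrices, such as the Koecher--Vinberg theorem \cite{FK} and the theorem of Barnum and Hilgert \cite{BH}, start from a large symmetry group. Labardini-Fragoso, Neumann-Coto and Takane \cite{LNT} studied bodies whose faces meet like the subspaces of a projective space. We assume neither symmetry nor incidences between faces, and deduce both from dimensions. The closest analogues in other fields are Zak's classification of Severi and Scorza varieties \cite{Zak} and the Kuiper--Pohl theorem on tight projective planes \cite{KP}.

The smallest case concerns two sets that were compared in \cite{RSY}. The convex hull of a spherical Apollonian gasket has pattern $(2,3)$, and its extreme points form a closed set of dimension strictly between $\gamma=1$ and $2$. The set $D_3(\R)$ has pattern $(2,5)$ and $\gamma=2$, and it has no such fractal relative. If a body with this pattern has a closed set of extreme points of Hausdorff dimension less than $3$, then it is a projective image of $D_3(\R)$.

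\section{Main Results}

Our first result holds for all compact convex sets.

\begin{theorem}\label{thm:bound}
If a compact convex set $K\subset\R^n$ has pattern $d$, then
$$
\Hm^{\lceil\gamma(d)\rceil}(\ext K)>0 .
$$
In particular, $\ext K$ has Hausdorff dimension at least $\lceil\gamma(d)\rceil$.
\end{theorem}

In the second result $\beta$ is any positive integer. The division algebra is part of the conclusion.

\begin{theorem}\label{thm:rigid}
Let $\beta\ge1$ and $N\ge3$ be integers, define $n_j$ by \eqref{eq:nj}, and put $p=\beta(N-1)$. Let $K$ be a compact convex set that is stable or semialgebraic. Suppose that
\begin{equation}\tag{$H_N$}
\begin{gathered}
\dim K=n_N-1,\qquad \Hm^{p+1}(\ext K)=0,\\
\text{every face of $K$ has one of the dimensions } n_1-1,\dots,n_N-1 .
\end{gathered}
\end{equation}
Then $\beta\in\{1,2,4\}$ or $(\beta,N)=(8,3)$, and $K$ is projectively equivalent to $D_N(\F)$, where $\dim_\R\F=\beta$.
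\end{theorem}

We prove Theorem~\ref{thm:bound} here and Theorem~\ref{thm:rigid} in the next section. We write $\gamma(K)$ for $\gamma(d)$, with $\gamma=0$ for a point. In \eqref{eq:gamma}, each missing dimension $i<d_k$ contributes $1/\#\{j\ge0:d_j<i\}$. Hence \emph{inserting a missing dimension into a pattern strictly decreases $\gamma$}.

The induction needs a notion of dimension that can vary from point to point. A \emph{weight} on a set $S\subset\R^n$ is a function $w:S\to\mathbb Z$ such that
$$
\Hm^{j+1}(\{a\in S: w(a)\le j\})=0\qquad\text{for every integer } j\ge-1 .
$$
The case $j=-1$ says that $w\ge0$. The following lemma passes a weight from a body to almost all of its faces. It disintegrates surface area along faces, as Caravenna and Daneri \cite{CD} did for Lebesgue measure. We compute the densities from mixed area measures.

\begin{lemma}\label{lem:slice}
Let $K\subset\R^n$ be compact and convex with nonempty interior, and let $w$ be a weight on $\ext K$. For $\Hm^{n-1}$-almost every $x\in\partial K$, the face $F=F(x)$ is a maximal proper face and has the following property. There is a polynomial $P$ on its affine hull, of degree at most $m=n-1-\dim F$ and positive on $\ri F$, such that
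$$
w-r\ \text{ is a weight on }\ext F,\qquad\text{where } r(a)=m-\ord_aP .
$$
Moreover, whenever the barycentre of $a_1,\dots,a_l\in F$ lies in $\ri F$,
\begin{equation}\label{eq:sub}
r(a_1)+\dots+r(a_l)\ge m .
\end{equation}
\end{lemma}

\begin{proof}
By a theorem of Larman \cite{Larman}, the union of the relative boundaries of the proper faces is $\Hm^{n-1}$-null. So for almost every $x$ the face $F(x)$ is maximal, and hence exposed.

Split the coordinates as $(s,y)\in\R^h\times\R^{m+1}$. Denote projections to $\R^h$ by a prime, and put $K_s=\{y:(s,y)\in K\}$. Fix an $h$-simplex $\Delta\subset\inte K'$ with rational vertices $s_0,\dots,s_h$ and barycentre $s_*$. Let $\Omega$ be the Borel set of unit vectors $v\in\R^{m+1}$ such that the concave function $s\mapsto\max_{y\in K_s}\langle v,y\rangle$ is affine on $\Delta$, and the maximiser at $s_*$ is unique.

For $v\in\Omega$, this affine function defines a supporting hyperplane of $K$. The face $F_v$ that it exposes is the graph of an affine map $g_v$ over $F_v'\supset\Delta$, and $g_v$ depends continuously on $v\in\Omega$. Conversely, every exposed $h$-face whose projection contains $\Delta$ is some $F_v$. There are only countably many splittings and simplices, so it suffices to treat the points $(s,g_v(s))$ with $s\in\Delta$ and $v\in\Omega$.

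For a convex body $L\subset\R^{m+1}$, let $\sigma(L,\omega)$ be the $\Hm^m$ measure of the boundary points having an outer unit normal in $\omega$. For $\lambda_i\ge0$, the measure $\sigma(\sum\lambda_iL_i,\cdot)$ is a homogeneous polynomial of degree $m$ in $\lambda$, whose coefficients are finite positive measures \cite[Section~5.1]{Schneider}. If $s=\sum\lambda_is_i\in\Delta$ in barycentric coordinates, then $K_s$ and $\sum\lambda_iK_{s_i}$ have the same unique support point $g_v(s)$ for each $v\in\Omega$. Take densities with respect to $\mu=\sigma(K_{s_*},\cdot)|_\Omega$, which dominates all the coefficients. We obtain polynomials $P_v$ of degree at most $m$ with
\begin{equation}\label{eq:density}
\sigma(K_s,\omega)=\int_\omega P_v(s)\,d\mu(v)
\end{equation}
for $s\in\Delta$ and Borel $\omega\subset\Omega$.

Now let $s\in\inte K'$ be arbitrary, let $\omega\subset\{v\in\Omega:s\in F_v'\}$, and put $s_\tau=(1-\tau)s_*+\tau s$. For the same reason,
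$$
\sigma(K_{s_\tau},\omega)=\sigma\big((1-\tau)K_{s_*}+\tau K_s,\omega\big)\ge(1-\tau)^m\mu(\omega),
$$
and this is a polynomial in $\tau\in[0,1]$. It is given by \eqref{eq:density} for small $\tau$, and therefore for all $\tau$. Thus \eqref{eq:density} holds for these $s$ and $\omega$ too. Using rational $s,\tau$ and continuity, we also find that for $\mu$-almost every $v$ we have $P_v(s_\tau)\ge(1-\tau)^m$ for all $s\in F'_v$ and all $\tau$. So $P_v>0$ on $\inte F_v'$.

Let $\nu_v$ be the measure $P_v(s)\,ds$ on $F_v'$, lifted to $F_v$. For a ball $B$ of radius $t$, Fubini's theorem and \eqref{eq:density} give
\begin{equation}\label{eq:growth}
\int_\Omega\nu_v(B)\,d\mu(v)\le\int\Hm^m(\partial K_s\cap B_s)\,ds\le c\,t^{n-1}.
\end{equation}
Define $r$ on $F_v$ from $P_v$. Rescaling $F_v$ about a point $a$ with $r(a)=i$ shows that, for some integer $M$,
\begin{equation}\label{eq:lower}
\nu_v(B(a,t))\ge t^{n-1-i}/M\qquad(0<t\le1).
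\end{equation}

Fix $j\ge0$. For each $l$, cover $\{w\le j\}$ by balls $B(x_\alpha,t_\alpha)$ with $\sum t_\alpha^{j+1}\le2^{-l}$, and put
$$
f_l(v)=\sum_\alpha t_\alpha^{j+2-n}\,\nu_v(B(x_\alpha,2t_\alpha)).
$$
By \eqref{eq:growth}, $\sum_l\int f_l\,d\mu<\infty$, so $f_l(v)\to0$ for almost every $v$. The sum of $t_\alpha^{j+1-i}$ over the balls that contain a point satisfying \eqref{eq:lower} is at most $Mf_l(v)$. Hence for almost every $v$, all $j\ge0$ and all $i\le j+1$,
$$
\Hm^{j+1-i}\big(\{a\in\ext F_v:\ w(a)\le j,\ r(a)=i\}\big)=0 .
$$
This says that $w-r$ is a weight. By \eqref{eq:density} and the coarea formula, the exceptional vectors $v$ account for an $\Hm^{n-1}$-null set of points over $\Delta$.

Finally, homogenise $P$ to a form $\hat P$ of degree $m$. Then $r(a)$ is the least $i$ such that $\partial_{(1,a)}^{\,i+1}\hat P=0$. These derivatives commute, so by the multinomial theorem the value of $r$ at the barycentre is at most $\sum r(a_i)$. On $\ri F$ that value is $m$.
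\end{proof}

The inequality \eqref{eq:sub} does not say which of the points has large $r$. We therefore carry a whole spanning collection of points through the induction.

\begin{lemma}\label{lem:average}
Let $K$ have a pattern of length $k$, and let $w$ be a weight on $\ext K$.
\begin{itemize}
\item[(a)] If $k\ge1$ and $a\in K$, there are $a_1,\dots,a_k\in\ext K$ of mean weight at least $\gamma(K)$ such that the barycentre of $a,a_1,\dots,a_k$ lies in $\ri K$.
\item[(b)] There are $k+1$ extreme points of mean weight at least $\gamma(K)$ whose barycentre lies in $\ri K$.
\end{itemize}
Repeated points are allowed.
\end{lemma}

\begin{proof}
Statement (b) is trivial for a singleton. Otherwise it follows by applying (a) twice, the second time with an extreme point $a$ of weight at least $\gamma(K)$.

We prove (a) by induction on $n=\dim K$. The points $x\in\partial K$ with $[a,x]\not\subset\partial K$ form a nonempty open subset of $\partial K$. So we can choose a face $F$ as in Lemma~\ref{lem:slice} with $a\notin F$. Let its pattern $d'$ have length $l-1$, where $l\le k$. Apply (b) to $F$ and $w-r$, and use \eqref{eq:sub}. We get $a_1,\dots,a_l\in\ext F$ with barycentre in $\ri F$ and
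\begin{equation}\label{eq:mean}
\frac1l\sum_{i=1}^l w(a_i)\ \ge\ \gamma(F)+\frac{n-1-\dim F}{l}\ =\ \gamma(d',n).
\end{equation}
Since $(d',n)$ is a subsequence of the pattern of $K$, the right hand side is at least $\gamma(K)$. Repeat the heaviest point until there are $k$ points. Together with $a$ they generate the face $K$, because $F$ is maximal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
If the measure were zero, the constant $\lceil\gamma(d)\rceil-1$ would be a weight on $\ext K$. This contradicts Lemma~\ref{lem:average}(b).
\end{proof}

The same argument describes almost all faces in the extremal case.

\begin{lemma}\label{lem:inherit}
If $K$ satisfies $(H_N)$ with $N\ge3$, then $F(x)$ satisfies $(H_{N-1})$ for almost every $x\in\partial K$. If $N=3$, then $F(x)$ is an ellipsoid for almost every $x$.
\end{lemma}

\begin{proof}
Take $w\equiv p$ and a face $F$ as in Lemma~\ref{lem:slice}. The full pattern $(n_2-1,\dots,n_N-1)$ has $\gamma=p$. By \eqref{eq:mean} and strict monotonicity, $(d',n)$ is the full pattern. So $d'$ has length $N-2$, $\gamma(F)=p-\beta$ and $m=p$.

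Given $a\in\ext F$, Lemma~\ref{lem:average}(a) for the weight $p-r$ provides $N-2$ points with $\sum r(a_i)\le(N-2)\beta$. Then \eqref{eq:sub} gives $r(a)\ge\beta$. The weight $p-r$ is thus at most $p-\beta$, and $\Hm^{p-\beta+1}(\ext F)=0$.

If $N=3$, then $F$ is strictly convex of dimension $\beta+1$. The set $\{r>\beta\}$ is open and $\Hm^\beta$-null in its relative boundary, hence empty. So $P$ has degree at most $2\beta$ and vanishes to order at least $\beta$ on that boundary. Fix $o\in\ri F$. On each chord through $o$, the function $P^{1/\beta}$ is a quadratic vanishing at both ends. Being smooth at $o$, it equals its second order Taylor polynomial there. Hence $F$ is an ellipsoid.
\end{proof}

\section{Convex sets with few extreme points}

The idea behind Theorem~\ref{thm:rigid} is that there are too few extreme points for the large faces to avoid each other. The following topological lemma makes this precise. Related product structures, for manifolds in products of curves, were studied in \cite{KKS}. We use the facts that covering dimension is subadditive on products, and that a set with $\Hm^{s+1}=0$ has covering dimension at most $s$ \cite{HW}.

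\begin{lemma}\label{lem:product}
Let $E_1,E_2$ be compact metric spaces of covering dimensions at most $p_1,p_2$, and let the subspace $W\subset E_1\times E_2$ be a topological manifold of dimension $p_1+p_2$. Let $(a_0,b_0)\in W$, and suppose that a neighbourhood of $b_0$ in the fibre $\{b:(a_0,b)\in W\}$ embeds in $\R^{p_2}$. Then $(a_0,b_0)$ has an open neighbourhood in $W$ of the form $U\times A$, with $A$ homeomorphic to $\R^{p_2}$.
\end{lemma}

\begin{proof}
We use \v{C}ech cohomology with coefficients in $\mathbb Z_2$ (see \cite{Bredon}), and put $e=p_1+p_2$. Let $B\subset W$ be a closed coordinate ball. Suppose that $U_1,U_2$ are locally compact, of dimensions at most $p_1,p_2$, and that a nonempty open subset $O$ of $\inte B$ is a closed subset of $U_1\times U_2$. Then the composition
\begin{equation}\label{eq:onto}
H_c^{p_1}(U_1)\otimes H_c^{p_2}(U_2)=H^e_c(U_1\times U_2)\to H_c^e(O)\to H^e_c(\inte B)=\mathbb Z_2
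\end{equation}
is onto. Here the equality is the K\"unneth formula, and the restriction to $O$ is onto because cohomology vanishes in degree $e+1$.

Choose $B$ about $(a_0,b_0)$ so small that $J=B\cap\pr_1^{-1}(a_0)$ embeds in $\R^{p_2}$. We first show that $b\in\pr_2J$ for all $(a,b)\in W$ near $(a_0,b_0)$.

Choose a compact polyhedral neighbourhood $\Sigma$ of $J\cap\partial B$ in $\partial B$ with $b_0\notin\pr_2\Sigma$. For a closed neighbourhood $Q$ of $a_0$, put $B_Q=B\cap\pr_1^{-1}Q$. The space $H^{p_2}(B,\Sigma)$ is finite dimensional. By continuity of cohomology we can therefore fix $Q$ so that $B_Q\cap\partial B\subset\Sigma$, and every class in this space that vanishes on $(J,J\cap\Sigma)$ also vanishes on $(B_Q,B_Q\cap\Sigma)$. Put
$$
U_1=\inte Q,\qquad U_2=E_2\setminus\pr_2(\Sigma\cup J),\qquad O=B\cap(U_1\times U_2).
$$
Then $O\subset O_1\subset\inte B$, where $O_1=(B\cap\pr_1^{-1}U_1)\setminus\Sigma$. Each class in $H_c^{p_2}(U_2)$ pulls back to a class in $H^{p_2}(B,\Sigma)$ that vanishes on $J$, and hence on $B_Q$. Its cup product with the pullback of any class in $H_c^{p_1}(U_1)$ is therefore zero in $H_c^e(O_1)$. So the map \eqref{eq:onto} is zero, and $O$ is empty. This proves the claim.

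We may now shrink $B$ and regard it as a subset of $E_1\times\R^{p_2}$. Take an open set $U_0\ni a_0$ and an open Euclidean ball $A\ni b_0$ such that $U_0\times A$ misses $\partial B$. Suppose that $(a,b)\in B$ but $(a,b')\notin B$, with $a\in U_0$ and $b,b'\in A$. Then $B$ misses $U_1\times A'$ for some open $U_1\subset U_0$ containing $a$ and some ball $A'\subset A$. Since $H_c^{p_2}(A')\to H_c^{p_2}(A)$ is an isomorphism, the map \eqref{eq:onto} for $U_1\times A$ is zero, a contradiction. Thus $B\cap(U_0\times A)$ is a product $U\times A$.
\end{proof}

From now on $\beta$ is fixed. A \emph{standard cone} of rank $j\ge2$ is a linear copy of the cone of squares of a simple Euclidean Jordan algebra of rank $j$ and Peirce constant $\beta$. It has dimension $n_j$. For $j=2$ it is the cone over an ellipsoid, and for $j\ge3$ it is the cone over some $D_j(\F)$. We need the following properties of such a cone $G$ (see \cite{FK}). The linear span of a face $H$ is written $V_H$.
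\begin{itemize}
\item[(S1)] The automorphisms act transitively on $\ri G$ and on the faces of each rank. The dual cone and the faces of rank at least two are standard, and rank is subadditive. Any two extreme rays lie in a face of rank two. Two distinct faces of rank $j-1$ meet in a face of rank $j-2$.
\item[(S2)] The extreme rays form a compact connected real analytic manifold of dimension $\beta(j-1)$. So a nonempty open set of them spans $V_G$, and determines $G$ among standard cones of rank $j$. A face of rank $j-1$ has a unique exposing functional on $V_G$, up to a positive factor. These are the \emph{extreme functionals}, which generate the extreme rays of the dual cone.
\item[(S3)] Let $\ell$ expose a face $H$ of rank $j-1$. The vectors with $\ell=1$ on extreme rays project bijectively onto the affine space $\{\ell=1\}\subset V_G/V_H$. The inverse map is quadratic, and its leading part takes values on extreme rays of $H$. In matrices it is $x\mapsto\binom1x\binom1x^*$.
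\item[(S4)] Let $H$ have rank $j-1$, and fix $h\in\ri H$. The extreme functionals $y$ with $y(h)=1$ form a connected analytic manifold $\mathcal Y_G$. Restriction to $V_H$ makes it an analytic bundle with fibre $\R^\beta$ over the normalised extreme functionals of $H$. The Peirce projection $\Pi:V_G\to V_H$ satisfies $y\circ\Pi\in\mathcal Y_G$. In matrices, $y=\binom uz\binom uz^*$ restricts to $uu^*$, and $y\circ\Pi$ is obtained by setting $z=0$.
\end{itemize}

We prove Theorem~\ref{thm:rigid} by induction on $N$. Let $K$ satisfy its hypotheses, and regard $K$ as a base of a cone $C$ in $V=\R^{n_N}$. We identify faces of $K$ with the cones over them, and write $\vee$ for the face generated. Faces of $C$ of dimension $n_{N-1}$ are called \emph{top faces}, and those of dimension $n_{N-2}$ are called \emph{ridges}. Each top face $F$ is maximal, so it is exposed by some $\ell_F\in C^*$. Cones are topologised by the Hausdorff distance between their intersections with the unit ball.

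Faces inherit stability and semialgebraicity. So by Lemma~\ref{lem:inherit}, and the induction hypothesis if $N\ge4$, \emph{$F(x)$ is a standard top face for almost every $x\in\partial K$}. Also, the closure $E$ of $\ext K$ has covering dimension at most $p$, since $\ext K$ is closed or semialgebraic.

\begin{lemma}\label{lem:family}
There is a dense open set $X\subset\partial K$ with the following property. For every nonempty open $X'\subset X$, the family $T=\{F(x):x\in X'\}$ is a topological $p$-manifold of standard top faces. Locally on $T$ we have $F=g_F\Lambda$, for a fixed cone $\Lambda$ and linear embeddings $g_F$ continuous in $F$.

If $K$ is stable, then $T$ can be taken to consist of all top faces, and every limit of top faces that has dimension $n_{N-1}$ is a top face.
\end{lemma}

\begin{proof}
We first find a dense open set $X$ on which $F(x)$ is a top face and is continuous in $x$. If $K$ is semialgebraic, then so is the map $x\mapsto F(x)$. A closed-valued semialgebraic map is continuous outside a set of smaller dimension \cite{DP}, so $X$ exists.

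If $K$ is stable, let $X$ be the open set of all $x$ for which $F(x)$ is a top face. A limit of top faces of full dimension lies in a top face. Its relative boundary avoids $X$, so it is the whole face. If $x_i\to x\in X$, the relative boundaries of the $F(x_i)$ stay away from $x$. Every limit of these faces therefore has full dimension and equals $F(x)$.

For $x\in X'$, take an affine subspace $L$ through $x$ that meets $\inte K$ and is complementary to the affine hull of $F(x)$. Then $L\cap\partial K$ is a $p$-sphere. Every top face near $F(x)$ meets it in one point, which is near $x$ and relatively interior to that face. This gives a chart on $T$.

Let $x_i\to x\in X$, where $F(x_i)=g_i\Lambda$ is standard. By (S1) we can arrange that $g_ie=x_i$ for a fixed $e\in\ri\Lambda$. Then $g_i$ maps $\Lambda\cap(e-\Lambda)$ onto $F(x_i)\cap(x_i-F(x_i))$. These sets are uniformly bounded and contain relative balls of a fixed radius. So a subsequence of $g_i$ converges to an injective map $g$ with $g\Lambda=F(x)$. Thus all members of $T$ are standard, and $T$ maps continuously into the homogeneous space of $GL(V)$ formed by the copies of $\Lambda$. Local sections of that space give the maps $g_F$.
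\end{proof}

We call such a $T$ a \emph{regular family}. By invariance of domain, the relative interiors of its members fill an open subset of $\partial K$, on which $F(x)$ is continuous. Put
$$
W=\{(a_1,\dots,a_{N-2},b)\in(\ext K)^{N-1}:\ a_1\vee\dots\vee a_{N-2}\vee b\in T\}.
$$
By Lemma~\ref{lem:family}, $W$ is a bundle over $T$, and is a manifold of dimension
$$
p+(N-1)(p-\beta)=(N-1)p .
$$
This is the largest dimension that $E^{N-1}$ allows. We write the points of $W$ as $(\mathbf a,b)$. The entries of $\mathbf a$ generate a ridge. Call a ridge $H$ \emph{ordinary} if the cone $H^\triangle=\{\ell\in C^*:\ell|_H=0\}$ has dimension at most $\beta+2$.

\begin{lemma}\label{lem:box}
Every regular family has a member containing an ordinary ridge. If $(\mathbf a,b)\in W$ and $\mathbf a$ generates an ordinary ridge $H$, then $T_H=\{F\in T:F\supset H\}$ locally embeds in $\R^\beta$, and $(\mathbf a,b)$ has an open neighbourhood $U\times A$ in $W$ with $A$ homeomorphic to $\R^p$.
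\end{lemma}

\begin{proof}
Put $n=\dim K$. Consider the triples $(F,z,b)$ in which $F\in T$, the point $z\in K$ lies in the relative interior of a ridge of $F$, and $b\in\ext F\setminus F(z)$. They form a manifold of dimension
$$
p+(n_{N-1}-2)+(p-\beta)=(n-\beta-2)+p,
$$
and $(z,b)$ determines $F$. Applying subadditivity to a compact cell of this manifold, we see that the points $z$ form a set of positive $\Hm^{n-\beta-2}$ measure. By the Anderson--Klee theorem \cite{AK}, the boundary points with a normal cone of dimension at least $\beta+3$ have $\sigma$-finite $\Hm^{n-\beta-3}$ measure. So some $F(z)$ is ordinary.

Suppose that $H$ is ordinary and $T_H$ has more than one member. The centroid $x_F$ of $F\in T_H$ defines a nonnegative linear function on $H^\triangle$. This function vanishes at $\ell_F$ and is positive at $\ell_{F'}$ for every other $F'\in T_H$. So $T_H$ injects continuously into the boundary rays of the dual of $H^\triangle$, taken in its span. These rays form a sphere of dimension at most $\beta$. As $T_H$ is closed in $T$, it is locally compact, and so it locally embeds in $\R^\beta$.

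The fibre of $W$ over $\mathbf a$ is locally $T_H\times\R^{p-\beta}$. Hence Lemma~\ref{lem:product} applies with $E_1=E^{N-2}$ and $E_2=E$.
\end{proof}

Let $C_0\subset V$ be a standard cone of rank $N$. Call an extreme ray of $C_0$ \emph{inner} if it has a neighbourhood, among the extreme rays of $C_0$, that lies in $C$.

\begin{lemma}\label{lem:recognise}
If $\ell\in C^*$ vanishes on an inner ray, then $\ell\in C_0^*$. If a standard top face $F$ of $C$ has a nonempty open set of extreme rays that are inner, then $F$ is a top face of $C_0$.
\end{lemma}

\begin{proof}
Every extreme ray of $C_0$ lies in a face of rank two together with the inner ray. A local minimum of an affine function on a sphere is global, which gives the first statement. For the second, $\ell_F$ then exposes a proper face $F_0$ of $C_0$ that contains the given open set. By (S2), $V_F\subset V_{F_0}$. So $F_0$ has rank $N-1$, and $F=F_0$ by (S2) again.
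\end{proof}

The next lemma is the core of the proof. Projecting from a large face to obtain a quadratic parametrisation is an idea from the theory of Severi varieties \cite{Zak}.

\begin{lemma}\label{lem:local}
Every regular family $T$ has a nonempty open subset consisting of top faces of one standard cone $C_0\subset V$ of rank $N$.
\end{lemma}

\begin{proof}
Take $H$, $\mathbf a$ and $U\times A$ from Lemma~\ref{lem:box}, and put $\mathcal P=\{H\vee b:b\in A\}$. This family is infinite, since $A$ has dimension $p$, while the extreme points of each member form a compact set of dimension $p-\beta$.

\emph{Step 1. Faces meet in ridges.} Let $G=H\vee g$ with $g\in A$. A ridge $J$ of $G$ near $H$ is generated by a tuple $\mathbf a'$ near $\mathbf a$. Then $(\mathbf a',g)\in W$ is near $(\mathbf a,g)$, so $\mathbf a'\in U$. Hence $H$ has an open neighbourhood $\mathcal R$ among the ridges of $G$ such that $J\vee b\in T$ for all $J\in\mathcal R$ and $b\in A$. If $b\notin G$, then $(J\vee b)\cap G=J$. So
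\begin{equation}\label{eq:chart}
\begin{aligned}
\mathcal R\times(A\setminus G)&\to\{(F,b):F\in T,\ b\in\ext F\},\\
(J,b)&\mapsto(J\vee b,\,b)
\end{aligned}
\end{equation}
is a continuous injection between manifolds of dimension $2p-\beta$. It is therefore an open embedding. In particular, if $F\in\mathcal P\setminus\{G\}$, every member of $T$ near $F$ meets $G$ in a ridge, and this ridge varies continuously.

\emph{Step 2. Distinct $F,G\in\mathcal P$ satisfy $V_F\cap V_G=V_H$.} Choose a third member of $\mathcal P$, and consider the nearby faces $F'\in T$ that do not contain $H$. They form a nonempty open set, as $\beta<p$. Each meets $G$ and $F$ in two distinct ridges, which generate it. Fix $h\in\ri H$ and normalise $\ell_{F'}(h)=1$. The restrictions $y\in\mathcal Y_G$ and $y'\in\mathcal Y_F$ of $\ell_{F'}$ are determined by these ridges. So $F'\mapsto(y,y')$ is a continuous injection into
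$$
\{(y,y')\in\mathcal Y_G\times\mathcal Y_F:\ y|_{V_H}=y'|_{V_H}\}.
$$
By (S4) this is a manifold of dimension $(p-2\beta)+2\beta=p$, so the image is open.

If $v\in V_F\cap V_G$, then $y(v)=y'(v)$ on the image. Thus $y\mapsto y(v)$ is locally constant along the fibres on an open subset of $\mathcal Y_G$. By analyticity it is constant on every fibre. Hence $y(v)=y(\Pi v)$ for all $y\in\mathcal Y_G$, and $v=\Pi v\in V_H$.

\emph{Step 3. A quadratic parametrisation.} Fix $G\in\mathcal P$, and represent rays outside $G$ by vectors with $\ell_G=1$. Let $\pi$ be their projection to the $p$-dimensional affine space $\A=\{\ell_G=1\}\subset V/V_G$.

The map $\pi$ is injective on $A\setminus G$. Indeed, suppose $b-b'\in V_G$, and put $F=H\vee b$ and $F'=H\vee b'$. If $F=F'$, then $b=b'$ by Step~2 and (S3). Otherwise $\ell_F(b-b')<0<\ell_{F'}(b-b')$. This is impossible, since both functionals expose $H$ in $G$ and so are positively proportional on $V_G$. By invariance of domain $\pi(A\setminus G)$ is open, and $\pi$ has a continuous inverse $\psi$ on it.

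Fix $b_1\in A\setminus G$. By \eqref{eq:chart} there are open neighbourhoods $\mathcal T\subset T$ of $H\vee b_1$ and $\mathcal O$ of $b_1$ such that every pair $(F,b)$ with $F\in\mathcal T$ and $b\in\mathcal O\cap\ext F$ lies in the image of \eqref{eq:chart}. If $\mathcal T$ is small, Step~2 and semicontinuity of dimension give $V_F\cap V_G=V_{F\cap G}$ for all $F\in\mathcal T$. By (S3), $\pi$ then maps $\ext F\setminus G$ onto an affine subspace $\A_F$ of dimension $p-\beta$. Its inverse $\psi_F$ is quadratic and depends continuously on $F$. Shrinking $\mathcal T$, we find an open ball $B$ about $\pi(b_1)$ with
$$
\psi=\psi_F\quad\text{on } B\cap\A_F,\qquad\text{for all } F\in\mathcal T .
$$

Consider the tuples in $W$ that generate a member of $\mathcal T$ and have all entries close to $b_1$. They form an open subset of $W$, which is nonempty by (S2). This subset lies in $\psi(B)^{N-1}$, a manifold of the same dimension, so it is open there too. Hence there is a nonempty open set of pairs $x\ne x'$ in $B$ that lie in a common $\A_F$ with $F\in\mathcal T$.

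It follows that, near some point $x_0$, the map $\psi$ is quadratic along all lines in an open set of directions. Using $p$ independent directions, we see that $\psi$ is a polynomial near $x_0$. Its Taylor terms of degree above two vanish on an open set, so it has degree at most two. Identify $\A$ with $\R^p$, and write, near $x_0$,
\begin{equation}\label{eq:psi}
\psi(x)=\psi_0+\psi_1x+q(x),
\end{equation}
with $\psi_1$ linear and $q$ homogeneous quadratic. Since $\pi\psi(x)=x$, the map $q$ takes values in $V_G$, and $V=\R\psi_0\oplus\psi_1(\R^p)\oplus V_G$.

\emph{Step 4. Identifying $q$.} By (S3), $q(v)$ has rank at most one for an open set of $v$, and therefore for all $v$. So $q(v)\in G\cup(-G)$. For $y\in V_G^*$, let $\rho(y)$ be the quadratic form $y\circ q$.

By \eqref{eq:chart}, $F=J\vee\psi(x_0)$ belongs to $\mathcal T$ for a nonempty open set of ridges $J$ of $G$. The function $\ell_F\circ\psi$ is nonnegative near $x_0$ and vanishes on $\A_F$. So $\rho(y)$ is positive semidefinite of rank at most $\beta$ when $y$ exposes such a $J$. By analyticity the rank bound holds for all extreme functionals. A sum of functionals from our open set is interior to $G^*$, which excludes $q(v)\in-G\setminus\{0\}$. Hence $\rho(y)$ is positive semidefinite for all $y\in G^*$.

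If $q(v)=0$ with $v\ne0$, then $v$ is in the kernel of all these forms. So $\psi$ is affine in the direction $v$, which is impossible because its values lie on distinct extreme rays.

Give $V_G^*$ a Jordan product with cone of squares $G^*$ and unit $e$. We have shown that $\rho(e)$ is an inner product on $\R^p$. Use it to regard each $\rho(y)$ as a symmetric operator. For a Jordan frame $y_1,\dots,y_{N-1}$, the operators $\rho(y_i)$ sum to the identity, and their ranks sum to at most $p$. So their images form a direct sum, and they are mutually orthogonal projections of rank $\beta$. The spectral theorem gives $\rho(y^2)=\rho(y)^2$. Thus $\rho$ is a unital representation of the Jordan algebra.

Suppose $N\ge4$. The exceptional algebra has no such representation. For the Hermitian matrices of order $N-1\ge3$ over $\F=\R,\mathbb C,\mathbb H$, every unital representation by symmetric operators is an orthogonal sum of copies of $\F^{N-1}$ \cite{JJ,Clerc}. Here there is one copy, so $q(x)=xx^*$ in suitable coordinates.

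Suppose $N=3$. A Jordan frame splits $\R^p$ as $\R^\beta\oplus\R^\beta$. For $z$ in the off-diagonal Peirce space, $\rho(z)$ exchanges the summands and has square $|z|^2I$. This gives a bilinear map $\R^\beta\times\R^\beta\to\R^\beta$ that multiplies norms. By Hurwitz's theorem it is, in suitable orthonormal bases, the product of $\R,\mathbb C,\mathbb H$ or $\mathbb O$. The coordinates of $q$ are then $|x_1|^2$, $|x_2|^2$ and $x_1\bar x_2$, so again $q(x)=xx^*$.

In both cases \eqref{eq:psi} identifies $V$ with the Hermitian matrices of order $N$ in such a way that $\psi(x)=\binom1x\binom1x^*$ near $x_0$. These rays are inner for the positive semidefinite cone $C_0$. Lemma~\ref{lem:recognise} now applies to every $F\in\mathcal T$ for which $\A_F$ passes close to $x_0$.
\end{proof}

It remains to show that pieces of different standard cones cannot be glued together.

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
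Call a cone provided by Lemma~\ref{lem:local} a \emph{model}. Its existence gives the restrictions on $\beta$. Fix a model $C_0$, and let $T_0$ be the compact $p$-manifold of its top faces. By invariance of domain, the top faces common to $C$ and $C_0$ have a nonempty interior $T_1$ in $T_0$. The extreme rays of the members of $T_1$ form an open set $O$ of extreme rays of $C_0$. They are inner, and they are extreme in $C$. It suffices to show that every member of $T_0$ lies in $\partial C$, for then $\partial C_0\subset\partial C$ and $C_0=C$.

\emph{The stable case.} Let $T$ consist of all top faces of $C$. By invariance of domain, $T_1$ is also the interior of $T\cap T_0$ in $T$. Fix $F_1\in T_1$ and any ridge $H$ of $F_1$. By Lemma~\ref{lem:recognise}, $H^\triangle$ lies in a face of rank two of $C_0^*$, so $H$ is ordinary. The members of $T_0$ containing $H$ form a $\beta$-sphere $S$. We show that the nonempty open set $S\cap T_1$ is closed in $S$.

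Let $F\in S$ be a limit of members of $S\cap T_1$. Then $F\in T$ by Lemma~\ref{lem:family}. Choose $\mathbf a$ generating $H$ and $b\in\ext F\setminus H$, and take $U\times A$ from Lemma~\ref{lem:box}. A member of $S\cap T_1$ close to $F$ has the form $H\vee b_2$ with $b_2\in A$; fix one.

Now let $F'\in T$ be close to $F$, and let $\mathbf a'$ be any tuple of extreme points of $F'$ close to $\mathbf a$. Completing it by an extreme point of $F'$ near $b$ shows that $\mathbf a'\in U$. So $(\mathbf a',b_2)\in W$, and this tuple generates a face near $H\vee b_2$, hence a member of $T_1$. The entries of $\mathbf a'$ are therefore inner, and $F'\in T_0$ by Lemma~\ref{lem:recognise}. Thus $F\in T_1$.

Since $S$ is connected, $S\subset T_1$. Every member of $T_0$ contains a ridge of $F_1$, so $T_1=T_0$.

\emph{The semialgebraic case.} The determinant of a model is irreducible, and its zero set contains an open piece of $\partial C$. So it divides a fixed nonzero polynomial that vanishes on $\partial C$. A model is the closure of a component of the complement of this zero set. Hence there are only finitely many models $C_0,\dots,C_l$.

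Let $Y_i$ be the union of the top faces of $C_i$ that lie in $\partial C$. These sets are closed. Their union is dense in $\partial C$ by Lemmas~\ref{lem:family} and~\ref{lem:local}, so it equals $\partial C$.

A ray of $O$ that lies in $Y_i$ is extreme in $C$, so it is extreme in a top face of $C_i$, and hence in $C_i$. By (S2), such rays are nowhere dense in $O$ when $i\ne0$. Thus for a dense set of rays $a\in O$, a neighbourhood of $a$ in $\partial C$ lies in $Y_0$. By invariance of domain it is also a neighbourhood of $a$ in $\partial C_0$. Every top face of $C_0$ through $a$ then has a relative interior point in $Y_0$, and so lies in $\partial C$.

Every member of $T_0$ meets $O$ by (S1), and so is a limit of top faces through such rays $a$. Hence it lies in $\partial C$ as well.
\end{proof}

\section{Extremal and fractal examples}

Theorem~\ref{thm:bound} gives the exact minimum for several families of patterns besides those of polytopes, balls and density matrices.

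For $n\ge3$, take unit balls in orthogonal subspaces of dimensions $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Their convex hull has pattern $(1,n)$, and its extreme points have dimension $\lceil n/2\rceil-1=\lceil\gamma\rceil$. The convex hull of the trigonometric moment curve in $\R^{2k}$ has pattern $(1,\dots,k-1,2k)$, for which $\gamma=1$.

For a third family, let $\F=\R,\mathbb C$ or $\mathbb H$, let $N\ge3$, and put $J=\mathrm{diag}(1,\dots,1,-1)$. Consider
$$
\{M\in D_N(\F):\ \tr(JM)=0\}.
$$
A subspace of $\F^N$ of dimension $j$ on which $J$ is indefinite gives a face of dimension $n_j-2$. Any other subspace gives at most a point. So the pattern is $(n_2-2,\dots,n_N-2)$, and $\gamma=\beta(N-1)-1$. The extreme points are the null lines of $J$, which form a sphere of exactly this dimension.

Theorem~\ref{thm:rigid} shows that a pattern can forbid a whole interval of fractal dimensions. For instance, let $N\ge3$, and let $K$ be a stable set with the pattern $(3,8,\dots,N^2-1)$ of the complex density matrices. Then the Hausdorff dimension of $\ext K$ is either $2N-2$ or at least $2N-1$. The restriction $N\ge3$ in that theorem is necessary, since every strictly convex body of dimension $\beta+1$ satisfies $(H_2)$.

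We do not know whether Theorem~\ref{thm:rigid} holds for sets that are neither stable nor semialgebraic. Nor have we determined the minimum for every pattern. Within these two classes, the case $\beta=3$ shows that it can exceed $\lceil\gamma\rceil$.

\begin{thebibliography}{99}

\bibitem{AK} R.~D. Anderson and V.~L. Klee, Convex functions and upper semi-continuous collections, \emph{Duke Math. J.} 19 (1952), 349--357.

\bibitem{BH} H.~Barnum and J.~Hilgert, Strongly symmetric spectral convex bodies are Jordan algebra state spaces, preprint, 2019.

\bibitem{Bredon} G.~E. Bredon, \emph{Sheaf Theory}, 2nd ed., Springer, 1997.

\bibitem{CD} L.~Caravenna and S.~Daneri, The disintegration of the Lebesgue measure on the faces of a convex function, \emph{J. Funct. Anal.} 258 (2010), 3604--3661.

\bibitem{Clerc} J.-L. Clerc, Repr\'esentations d'une alg\`ebre de Jordan, polyn\^omes invariants et harmoniques de Stiefel, \emph{J. Reine Angew. Math.} 423 (1992), 47--71.

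\bibitem{DP} A.~Daniilidis and C.~H.~J. Pang, Continuity and differentiability of set-valued maps revisited in the light of tame geometry, \emph{J. London Math. Soc.} 83 (2011), 637--658.

\bibitem{FK} J.~Faraut and A.~Kor\'anyi, \emph{Analysis on Symmetric Cones}, Oxford University Press, 1994.

\bibitem{HW} W.~Hurewicz and H.~Wallman, \emph{Dimension Theory}, Princeton University Press, 1941.

\bibitem{JJ} F.~D. Jacobson and N.~Jacobson, Classification and representation of semi-simple Jordan algebras, \emph{Trans. Amer. Math. Soc.} 65 (1949), 141--169.

\bibitem{KKS} A.~Koyama, J.~Krasinkiewicz and S.~Spie\.z, Generalized manifolds in products of curves, arXiv:0802.3343.

\bibitem{KP} N.~H. Kuiper and W.~F. Pohl, Tight topological embeddings of the real projective plane in $E^5$, \emph{Invent. Math.} 42 (1977), 177--199.

\bibitem{LNT} D.~Labardini-Fragoso, M.~Neumann-Coto and M.~Takane, Cones and convex bodies with modular face lattices, arXiv:0903.0643.

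\bibitem{Larman} D.~G. Larman, On a conjecture of Klee and Martin for convex bodies, \emph{Proc. London Math. Soc.} (3) 23 (1971), 668--682.

\bibitem{MaSun} J.~Ma and D.~Sun, Solution set dimensions in convex optimization and primal--polar facial signatures, arXiv:2610.16901.

\bibitem{Papadopoulou} S.~Papadopoulou, On the geometry of stable compact convex sets, \emph{Math. Ann.} 229 (1977), 193--200.

\bibitem{RSY} V.~Roshchina, T.~Sang and D.~Yost, Compact convex sets with prescribed facial dimensions, arXiv:1610.02737.

\bibitem{RT} V.~Roshchina and L.~Tun\c{c}el, Everything is possible: constructing spectrahedra with prescribed facial dimensions, \emph{SIAM J. Optim.} 35 (2025), 400--418.

\bibitem{Schneider} R.~Schneider, \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed., Cambridge University Press, 2014.

\bibitem{Zak} F.~L. Zak, \emph{Tangents and Secants of Algebraic Varieties}, American Mathematical Society, 1993.

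\end{thebibliography}

\end{document}
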